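# The time–storage trade-off of pure dynamic programming for the local access network expansion problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Flippo, Kolen, Koster and van de Leensel solve the local access telecommunication network expansion problem in $O(nB^2)$ time and $O(nB)$ storage, for a tree with $n$ edges and concentrator capacity $B$. We determine how far the storage can be reduced by pure dynamic programs. These are fixed sequences of additions and minimizations, free to use any subproblems and to recompute them. Suppose that $B$ is polynomially bounded in $n$, and that the number $S$ of registers is at least a suitable constant times $\log n$. Then the worst-case length $T$ of a shortest program for the optimal value satisfies

$$\log T=\Theta\Big(\log n+\log\big(2+\tfrac{B\log n}{S}\big)\cdot\log\big(2+\tfrac{n+B}{S}\big)\Big).$$

The upper bound holds for all decomposable costs. The lower bound uses no complexity assumption and already holds for fixed charges. For $B=n^\gamma$ with $0<\gamma<1$, polynomial length is possible exactly when $S=\Omega(B\log n)$. For $\gamma\ge1$ it is possible exactly when $S\ge B/2^{O(\sqrt{\log n})}$, which is less than a single table.

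*Keywords:* Dynamic programming; Telecommunication networks; Lower bounds; Time–space trade-offs

## 1. Introduction

A local access network is a tree that carries the traffic of its users to a switching center. When the traffic outgrows the network, a planner can enlarge cables or install concentrators. The local access telecommunication network expansion problem (LATNEP), studied by Balakrishnan et al. [5], asks for the cheapest combination of the two.

Flippo et al. [12] solve LATNEP for arbitrary decomposable costs. Their algorithm fills $O(n)$ tables of $O(B)$ entries each, in $O(nB^2)$ time. The work per table consists of $(\min,+)$-convolutions, for which truly subquadratic algorithms have recently been found [2]. Our subject is the storage. A classical ordering of the computation [4,19] keeps only $O(\log n)$ tables at a time. It is natural to ask whether other subproblems, or a polynomial amount of recomputation, could bring this down to a constant number of tables or less.

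The recursion of [12] only adds costs and takes minima. Such recursions are called *pure*, and lower bounds on their length go back to Jerrum and Snir [14]; see also [15,16]. For storage, the known bounds concern narrower settings. Aspvall et al. [4] minimize the number of tables when each table is computed once. Chen et al. [8] treat algorithms that make one pass over a decomposition. Width hierarchies are known for monotone circuits of constant width [3] and for monotone algebraic branching programs [10]. None of these results determines the storage that LATNEP needs when both the subproblems and the amount of recomputation are free.

In this paper we answer that question for exact pure programs and polynomially bounded $B$. We prove the formula in the abstract, which fixes the optimal length up to a constant factor in the exponent. It reveals two regimes. When $B=n^\gamma$ with $0<\gamma<1$, a polynomial program needs the equivalent of $\Omega(\log n)$ full tables, and with a constant number of tables the optimal length is $n^{\Theta(\log\log n)}$. When $B\ge n$, a new algorithm runs in polynomial time with a vanishing fraction of one table. The lower bounds say nothing about algorithms outside the pure model, such as the algebraic methods of [18].

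Several of our tools come from earlier work. The first hard instance encodes an integer version of the tree polynomial of Hrubeš and Yehudayoff [13], and the exchange argument applied to it is standard for monotone circuits [13,14,17]. Counting inputs at a critical moment is familiar from tree evaluation [9]. The second lower bound subdivides time recursively, as Beame et al. [7] do for resolution, and its form resembles the connectivity bound of Edmonds et al. [11]. Computing tables in blocks goes back to Barnes et al. [6]; see [1] for tree decompositions. What we add is a count of register sets that is accurate to a constant factor in $S$, a count of checkpoints that loses only a constant factor in the exponent, and an algorithm that matches both.

Section 2 defines the problem and the model. Section 3 contains the lower bounds and Section 4 the algorithm. They are combined in Section 5, and Section 6 lists open questions.

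## 2. Problem description

A *network* consists of a tree with root $0$ and at most $n$ edges, an integer capacity $B\ge1$, and integer demands $0\le r_v\le B$ at the nodes. A *plan* partitions the nodes into connected *regions*, each of total demand at most $B$, and selects one node of each region as its *concentrator*. The root must be a concentrator. Every node sends its demand along the tree to the concentrator of its region.

Let $k_v$ be the demand of the region of $v$ if $v$ is a concentrator, and $0$ otherwise. Let $\ell_e$ be the demand that crosses edge $e$. As in [12], LATNEP asks for the minimum over all plans of

$$\sum_v K_v(k_v)+\sum_e L_e(\ell_e). \tag{1}$$

We regard the network as fixed and the costs as input. With *general costs*, the inputs are all the numbers $K_v(j)$ and $L_e(j)$ for $0\le j\le B$. With *fixed charges*, the inputs are nonnegative numbers $F_v$ and $F_e$. A plan then pays $F_v$ if $k_v>0$ and $F_e$ if $\ell_e>0$.

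A *pure program* with $S$ registers is a sequence of $T$ steps of the form

$$R\leftarrow\min(a,b)\qquad\text{or}\qquad R\leftarrow a+b.$$

Here $R$ is a register, and each operand is a register, an input, or a constant in $\mathbb R\cup\{\infty\}$. Registers start at $\infty$. Inputs can be read any number of times and do not count as storage. The sequence may depend on the network in any way, but not on the costs. Its last step must produce the minimum of (1) for every input.

A program for general costs gives one for fixed charges by substitution. We therefore prove lower bounds for fixed charges and upper bounds for general costs. Logarithms are to base 2.

## 3. Lower bounds for LATNEP

The idea is that a stored number can serve only those plans that agree on certain loads. If every plan must at some point rely on many stored numbers, then a short program with few registers cannot cover all plans.

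### 3.1. Defining derivations of plans

All demands in this section are positive. The *incidence vector* of a plan is the 0/1 vector of the charges it pays. A region with $j$ nodes pays for one concentrator and $j-1$ edges, so all incidence vectors have the same coordinate sum. Their convex hull is the *plan polytope*.

Let $I$ be a finite nonempty set of *positions*, let $\Lambda$ be a finite set of labels, and let $\emptyset\ne X\subseteq\Lambda^I$. Identify $x\in X$ with the 0/1 vector that has its ones at the pairs $(i,x_i)$. A network *realizes* $X$ if we can choose a face of its plan polytope, and a separate charge for each pair in $I\times\Lambda$, such that restricting the vertices of the face to these charges gives exactly $X$. The chosen charges are called *markers*.

We specify faces in stages. Each stage imposes equality in linear inequalities that are valid on the face obtained so far.

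**Proposition 3.1.** *Suppose that a network realizes $X$ and has a pure program for fixed charges with steps $1,\dots,T$ and $S$ registers. Then there are sets $I_s\subseteq I$, and sets $M_t$ of at most $S$ steps, with the following property. Every $x\in X$ has a derivation $D(x)$, which is a tree of distinct steps with root $T$ in which children precede their parents, such that:*

*(i) $I_T=I$. For $s\in D(x)$, the set $I_s$ is the disjoint union of the sets of its children and of some single positions, said to be read at $s$. The number of children plus the number of positions read at $s$ is at most two.*

*(ii) Call $s\in D(x)$ live at time $t$ if $s\le t$ and $s$ has no parent among the steps $1,\dots,t$. Every step that is live at time $t$ belongs to $M_t$.*

*(iii) If $s$ belongs to both $D(x)$ and $D(x')$, then the labelling that equals $x$ on $I_s$ and $x'$ elsewhere belongs to $X$.*

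**Proof.** Replace all finite constants by $0$. This changes the output by an amount that is bounded independently of the charges. The new output and the optimum are both positively homogeneous, so they are equal.

Assign to each input the set containing its unit vector, to $0$ the set $\{0\}$, and to $\infty$ the empty set. Interpret $\min$ as union and $+$ as Minkowski sum. Step $s$ then generates a finite set $G_s$ of nonnegative integer vectors, and its value at the charges $F$ is $\min_{g\in G_s}F\cdot g$.

Choose a vector $w$ whose minimizers over the plan polytope form the given face. Since the coordinate sum is constant, we may take $w>0$. Whenever one operand of a minimum is strictly larger than the other at $F=w$, replace it by the other. By induction, each step now generates exactly the $w$-minimal elements of its former set.

Evaluate the original program at $w+\delta y$, with $y$ arbitrary and $\delta>0$ small. This shows that $y$ has the same minimum over the new set $G_T$ as over the face. The convex hull of $G_T$ is therefore the face. The only integer points of a 0/1 polytope are its vertices, so $G_T$ is the vertex set of the face. Finally, replace all inputs other than the markers by $0$. Then $G_T=X$.

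Trace $x\in X$ back from step $T$. At a minimum, follow an operand whose set contains the current vector. At an addition, split the vector between the two operands. Discard branches that carry the zero vector, and let $D(x)$ be the tree of steps visited.

If step $s$ is visited with vector $g$, then $x-g+G_s\subseteq X$. Hence all members of $G_s$ are labellings of one set of positions $I_s$, which depends only on $s$. This gives (i) and (iii). No step is visited twice, because steps decrease along a branch and different branches have disjoint nonempty sets of positions. For (ii), let $M_t$ consist of the steps whose results are in the registers after step $t$. $\square$

### 3.2. A network with many full concentrators

Fix integers $k\ge1$ and $B\ge5$, and put $q=\lfloor B/5\rfloor$. Let $\Gamma$ be a complete binary tree of height $6k-1$ with one extra leaf attached above its top. It has $64^k$ vertices, and its inner vertices have degree three.

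The positions are the edges of $\Gamma$, and the labels are $-q,\dots,q$. Let $X_1$ consist of the labellings that satisfy

$$x_e=x_f+x_g \tag{2}$$

at every inner vertex, where $e$ is the edge above the vertex and $f,g$ are the edges below it.

**Proposition 3.2.** *A network with capacity $B$ and at most $2B\cdot64^k$ nodes realizes $X_1$.*

**Proof.** Turn each vertex of $\Gamma$ into a *hub* of demand $B-3q$, with the extra leaf as root. Turn each edge into a *link*, which is a path with $B+2q$ interior nodes of demand $1$.

First require a concentrator at every hub. A hub then serves at most $3q$ link nodes. Since a link has more than $6q$ nodes, it contains a concentrator. Require that every link contains exactly one.

Link $e$ now consists of $a_e$ nodes served by its upper hub, then a region of its own, and then $b_e$ nodes served by its lower hub. Exactly two of its edges carry no load. One is among the first $3q+1$ edges and the other among the last $3q+1$, and these two groups are disjoint. Hence $a_e$ and $b_e$ are affine functions of the incidence vector on this face. So is the index $j_e$ of the concentrator on the link, counted from the top.

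With $e,f,g$ as in (2), the inequalities

$$a_e+b_e\ge2q,\qquad j_e\ge a_e+1,\qquad b_e+a_f+a_g\le3q$$

are valid on the face, the first two for every link and the third at every inner hub. Require equality in all of them, and put $x_e=a_e-q$. Then $|x_e|\le q$, and the third equality becomes (2). Conversely, every $x\in X_1$ defines such a plan. As the marker of $(e,\xi)$, take the concentrator charge of node $q+\xi+1$ of link $e$. $\square$

Fix a derivation. Call an inner vertex of $\Gamma$ *mixed* at time $t$ if some but not all of its three edges have been read by then. The next statement is the usual pathwidth argument for binary trees.

**Proposition 3.3.** *At some time, at least $3k$ vertices are mixed.*

**Proof.** We show that the subtree of a vertex of height $2j-1$ contains $j$ mixed vertices at some time. For $j=1$ this holds because no step reads three positions.

For the induction step, take three grandchildren of the vertex, and number them so that their times satisfy $t_1\le t_2\le t_3$. At time $t_2$, an inner vertex of the first subtree meets an edge that has been read. At the same time, an inner vertex of the third subtree meets an edge that has not. The path between these two vertices therefore contains a mixed vertex. This path avoids the second subtree, so we have gained one mixed vertex. $\square$

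**Theorem 3.4.** *Let $S\ge k$. Every pure program for fixed charges with $S$ registers for the network of Proposition 3.2 has length*

$$T\ge\Big(\frac{kB}{15S}\Big)^k.$$

**Proof.** Say that a step $s$ *fixes* an edge $e$ if all $x\in X_1$ with $s\in D(x)$ have the same label $x_e$.

Suppose that $I_s$ contains one or two of the three edges at an inner vertex. Let $e$ be the edge that $I_s$ separates from the other two. If $s\in D(x)\cap D(x')$, the labelling of Proposition 3.1(iii) takes the label of $e$ from one of $x,x'$ and the other two labels from the other. In (2) any two labels determine the third, so $x_e=x'_e$. Thus $s$ fixes $e$.

Now take $x\in X_1$ and a time $t$ with $3k$ mixed vertices. The sets $I_s$ of the live steps partition the edges read so far. At each mixed vertex $v$, some live step therefore fixes an incident edge. The upper end of that edge is $v$ or the parent of $v$, so each upper end arises from at most three mixed vertices. Consequently there is a set $J\subseteq M_t\cap D(x)$ with $|J|\le k$ whose steps fix $k$ edges with distinct upper ends.

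Choose $x\in X_1$ at random from the top down. Give the top edge a uniform label. At each inner vertex, given $x_e$, choose $(x_f,x_g)$ uniformly among the $2q+1-|x_e|\ge q+1$ solutions of (2). Given all earlier choices, each of $x_f$ and $x_g$ takes any particular value with probability at most $1/(q+1)\le5/B$. The same bound holds for the top edge. Hence $k$ edges with distinct upper ends take prescribed labels with probability at most $(5/B)^k$.

Each set $J$ of the above kind is thus contained in $D(x)$ with probability at most $(5/B)^k$. Since every $x$ has such a set,

$$1\le T\sum_{j\le k}\binom Sj\Big(\frac5B\Big)^k\le T\Big(\frac{3S}{k}\Big)^k\Big(\frac5B\Big)^k.\qquad\square$$

The registers in $J$ are counted without order. This accounts for the factor $k$ in the theorem, and keeps the bound useful when $S$ is much larger than $B$.

### 3.3. A network with large capacity

The preceding network has more than $B$ nodes. For larger capacities we let many paths compete for the capacity of the root.

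Fix integers $d,k\ge1$, put $N=16^kd$, and suppose that $B\ge(2N^2)^d$. By Bertrand's postulate there is a prime $p$ with $B^{1/d}/(2N)\le p\le B^{1/d}/N$. Note that $p\ge N$. For positions $i=1,\dots,N$ and labels $a=0,\dots,p-1$, define

$$\omega_i(a)=\sum_{j=0}^{d-1}(a\,i^j\bmod p)\,(Np)^j.$$

Adding one such number per position causes no carries in base $Np$, so the sum is less than $B$. For any $d$ positions, the sum of their numbers determines their labels. Indeed, its digits modulo $p$ form a nonsingular Vandermonde system in these labels.

Let $W$ be the most frequent value of $\sum_i\omega_i(x_i)$, and let $X_2$ be the set of labellings that attain it. Then $|X_2|\ge p^N/B$.

**Proposition 3.5.** *A network with capacity $B$ and $Np\le B^{1/d}$ edges realizes $X_2$.*

**Proof.** Give the root demand $B-W$. For each position $i$, sort the values of $\omega_i$ as $0=\omega^1<\dots<\omega^p$, and put $\omega^{p+1}=B$. Attach a path $z_1,\dots,z_p$ to the root at $z_1$, and give $z_j$ demand $\omega^{j+1}-\omega^j$.

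Each path has total demand $B$, so it contains a concentrator. Require that it contains exactly one. Then exactly one of its edges carries no load, say the edge above $z_j$, and the path sends $\omega^j$ to the root. On this face both $j$ and $\omega^j$ are affine functions of the incidence vector.

The concentrator of the path has index at least $j$, and the root receives at most $W$ from all paths together. Require equality in these inequalities. The remaining plans correspond exactly to $X_2$, with the concentrator charges on the paths as markers. $\square$

Here no single moment need have many live steps, so we combine several moments. Call $k$ steps *independent* if they can be ordered so that each set $I_s$ contains $d$ positions outside the sets of the earlier ones.

Suppose that $T$ is a power of two. For a step $t$, bisect the interval $(0,T]$ repeatedly until $(t-1,t]$ is reached. The $1+\log T$ positive endpoints of these intervals are the *checkpoints* of $t$. Let $M^*_t$ be the union of the sets $M_u$ over the checkpoints $u$ of $t$.

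**Proposition 3.6.** *For every $x\in X_2$ there is a $t$ such that $M^*_t\cap D(x)$ contains $k$ independent steps.*

**Proof.** Call a step $s\in D(x)$ *large* if $|I_s|\ge d$. If $k$ large steps are live at some time $t$, their sets are disjoint and we are done. Assume that this never happens.

Let $\tau(i)$ be the first large step of $D(x)$ whose set contains $i$. By Proposition 3.1(i), at most $2d$ positions share a value of $\tau$. The set $A_u=\{i:\tau(i)\le u\}$ is the union of the sets of the large steps that are live at time $u$.

Bisect $(0,T]$ repeatedly, always keeping a half that contains $\tau(i)$ for at least half of the remaining positions. The process ends with an interval $(t-1,t]$ and at most $2d\le N/4^k$ positions. For $r=0,\dots,k$, consider the first interval with at most $N/4^r$ positions, and let $U_r$ be the set of these positions. Then $|U_r|>N/(2\cdot4^r)$, and so

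$$|U_r\setminus U_{r+1}|\ge N/4^{r+1}\ge4^kd\qquad(0\le r<k).$$

Let $\mathcal L$ be the family of the sets of all large steps that are live at an endpoint of one of these $k+1$ intervals. It has at most $(k-1)(2k+2)\le4^k$ members, one of which is $I$. Any two members are nested or disjoint.

Group the positions into *classes* according to the smallest member of $\mathcal L$ that contains them. Positions in one class belong to the same members of $\mathcal L$. Each $U_r$ has the form $A_{u'}\setminus A_u$, where $u,u'$ are the endpoints of its interval, so it is a union of classes. Hence each of the $k$ disjoint sets $U_r\setminus U_{r+1}$ contains a class with at least $d$ positions.

Order the $k$ corresponding members of $\mathcal L$ by increasing size. The class of each member avoids all earlier members. The steps that they come from are therefore independent, and they lie in $M^*_t$ by Proposition 3.1(ii). $\square$

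**Theorem 3.7.** *Every pure program for fixed charges with $S$ registers and length $T$ for the network of Proposition 3.5 satisfies*

$$32\,B\,T^3\ge\Big(\frac{B}{(2N)^dS}\Big)^k.$$

**Proof.** Append copying steps until the length is a power of two $T'<2T$, and put $z=1+\log T'$. The number of sets of $k$ steps that are contained in some $M^*_t$ is at most

$$T'\binom{Sz}{k}\le T'S^k\frac{z^k}{k!}\le T'S^k4^z\le32\,T^3S^k.$$

By Proposition 3.1(iii), all $x$ with $s\in D(x)$ have the same value of $\sum_{i\in I_s}\omega_i(x_i)$. For $k$ independent steps, consider these $k$ sums in order, for a uniformly random labelling. Each sum involves $d$ labels that do not occur in the earlier sums. Given all other labels, at most one choice of these $d$ labels gives the required value. So at most $p^{N-dk}$ members of $X_2$ have all $k$ steps in their derivation.

Proposition 3.6 now gives $p^N/B\le32\,T^3S^kp^{N-dk}$. The theorem follows because $p^d\ge B/(2N)^d$. $\square$

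## 4. A dynamic programming algorithm with limited storage

The algorithm computes tables in short blocks and recomputes a block whenever it is needed again. On small parts of the tree it switches to a second method, which uses the fact that all loads in a region share one capacity.

### 4.1. Defining flow problems

A *flow problem* is given by a tree of maximum degree three. Each edge is to be labelled either *cut*, or with a direction and a load in $\{0,\dots,B\}$. Each node $z$ has a cost $c_z$ that depends on the labels of its edges and equals $\infty$, $0$ or an input. The aim is to minimize $\sum_zc_z$. We require the following.

**(F)** If $c_z$ is finite, then at most one edge is directed away from $z$. If there is such an edge, its load is at least the total load directed towards $z$.

To write LATNEP in this form, replace each node $v$ by a path $v^0,v^1,\dots,v^{\deg v}$ whose edges may not be cut. Attach the original edges at $v$ to $v^1,\dots,v^{\deg v}$, one to each. The costs are as follows, and all other labellings cost $\infty$.

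- A node $v^i$ with $i\ge1$ has exactly one outgoing edge, whose load is the total incoming load. It pays $L_e(\ell_e)$ if it is the lower end of an original edge $e$, and $0$ otherwise. A cut edge has load $0$.
- The node $v^0$ may receive a load $\ell\le B-r_v$ and pay $K_v(\ell+r_v)$. If $v\ne0$, it may instead send the load $r_v$ and pay $K_v(0)$.

By (F), every component formed by uncut edges has exactly one node without an outgoing edge, and all its edges point towards this *sink*. Labellings of finite cost therefore correspond to plans, with the same cost. The new tree has at most $3n+1$ nodes.

Here each node has $O(B^2)$ label combinations of finite cost. Computing complete tables from the leaves upwards, larger subtree first, gives the known bounds of $O(nB^2)$ steps and $O(B\log n)$ registers [12,19].

### 4.2. Defining subproblems on windows

Fix an integer $m\ge2$ and put $\beta=\lceil(B+1)/m\rceil$. For each direction, divide the loads into at most $m$ *windows* of $\beta$ consecutive values, the last possibly shorter. The label *cut* is a window by itself.

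Root the tree at a leaf, and add a cut edge above the root. A *piece* is a connected set $P$ of nodes with at most three *boundary edges*, that is, edges with exactly one end in $P$. One of these is the top edge, and the others are lower edges.

A *call* specifies a piece, a window for each boundary edge, and for each lower edge a vector of registers indexed by its window. Consider the labellings of the edges at $P$ that respect these windows. The *value* of such a labelling is $\sum_{z\in P}c_z$ plus the vector entries selected by the labels of the lower edges. For each label in the top window, the call returns the minimum value.

For a single node this takes $O(\beta^3)$ steps. A larger piece is *split* into at most four pieces. We try all windows for the edges between the parts. For each choice we call the parts from the bottom up, passing on their results, and we keep the entrywise minimum of the outcomes. A split thus makes $m^{O(1)}$ calls and needs $O(\beta)$ registers of its own.

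The *standard split* divides $P$ into one node $z$ and the components of $P-z$:

(a) If $P$ has three boundary edges, $z$ is the median of their ends in $P$. Each component then has at most two boundary edges.

(b) Otherwise $z$ is a centroid of $P$. Each component then has at most $|P|/2$ nodes and at most three boundary edges.

Of two successive standard splits, at least one halves the size. Applying $2\lceil\log m\rceil$ rounds of standard splits therefore gives a partition $\Pi(P)$ of $P$ into $m^{O(1)}$ pieces, each of which is a single node or has at most $|P|/m$ nodes.

### 4.3. Exploiting the shared capacity

We first treat *one-way problems*, in which all loads travel upwards. Each edge of a rooted tree, including an edge above the root, carries a load in $\{0,\dots,B\}$ or the label *off*. This label counts as load $0$ and forms its own window. Degrees are at most three, and every finite node cost is a sum of $O(1)$ inputs and stored values.

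The *excess* of a node is the load above it minus the total load directly below it. We assume that the excess is nonnegative whenever the cost of the node is finite. The total excess equals the load above the root, so it is at most $B$.

We give each call a *budget* $\mu$ and ask less of it. The call must minimize over some set of labellings that includes every labelling of finite cost whose total excess in $P$ is at most $\mu$. A call on the whole tree with $\mu=B$ is then exact.

**ALGORITHM FOR A CALL ON $P$ WITH BUDGET $\mu$**

1. If $P$ is a single node, evaluate it directly.
2. Otherwise, if $\mu\le\beta$, use the standard split with budget $\mu$ for all parts. Try only the windows permitted by (3) below.
3. Otherwise, if $P$ has three boundary edges, use split (a) with budget $\mu$ for all parts.
4. Otherwise, for every $Z\in\Pi(P)$, split $P$ into $Z$ with budget $\mu$ and the components of $P-Z$ with budget $\mu/2$. Return the entrywise minimum over all $Z$.

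**Proposition 4.1.** *For a one-way problem with $\nu$ nodes and a given label above the root, the optimum can be computed in $(\nu B)^{O(1)}m^{O(\log m)}$ steps with $O(\beta\log(\nu m))$ additional registers.*

**Proof.** Every finite entry returned by a call is the value of a labelling. It remains to check that no labelling within the budget is lost. This is clear for rules 1 and 3.

For rule 2, every edge $e$ inside $P$ satisfies

$$\operatorname{load}(e)=\sum_{\substack{f\text{ lower edge of }P\\ f\text{ below }e}}\operatorname{load}(f)+\sum_{\substack{z\in P\\ z\text{ below }e}}\operatorname{excess}(z). \tag{3}$$

The first sum has at most two terms, each in a known window. The second lies between $0$ and $\beta$. So the load of $e$ lies in an interval of length at most $3\beta$ that is determined by the call. Only the $O(1)$ windows that meet this interval need to be tried.

In rule 4, $P$ has at most two boundary edges and $Z$ has at most three. Thus $P-Z$ has at most three components, and each is a piece. Contract the members of $\Pi(P)$, weight them by their excess, and let $Z$ be a weighted centroid of the resulting tree. Every component of $P-Z$ then has excess at most $\mu/2$, so this choice of $Z$ covers the labelling.

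To bound the length, follow a chain of nested calls. Each use of rule 4 halves the budget, divides the size by at least $m$, or reaches a single node. After $\lceil\log m\rceil$ halvings the budget is at most $\beta$. Rule 3 is never used twice in succession. Rules 3 and 4 therefore occupy $O(\log m+\log\nu/\log m)$ levels. Each level branches $m^{O(1)}$ ways, which gives $\nu^{O(1)}m^{O(\log m)}$ calls.

Rule 2 adds $O(\log\nu)$ levels with bounded branching, and hence a factor $\nu^{O(1)}$. The total depth is $O(\log(\nu m))$, and each level holds $O(\beta)$ registers. $\square$

A flow problem reduces to one-way problems if we can store one number per node. The reduction enumerates the location of the sink, as the method of Cho and Shaw described in [12] does for concentrators.

**Proposition 4.2.** *A flow problem with $\nu$ nodes can be solved in $(\nu B)^{O(1)}m^{O(\log m)}$ steps with $O(\nu+\beta\log(\nu m))$ registers.*

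**Proof.** Root the tree. Let $H_u$ be the subtree of $u$, and let $\operatorname{opt}(u)$ be its minimum cost when the edge above $u$, if there is one, is cut. We compute and store these $\nu$ numbers from the leaves upwards.

To find $\operatorname{opt}(u)$, try every $w\in H_u$ as the sink of the component of $u$, and re-root $H_u$ at $w$. Edges of this component carry a load towards $w$, and all other edges are labelled *off*. Edges on the path from $u$ to $w$ may not be off.

A node whose edge towards $w$ is off costs $0$ if all its edges are off, and $\infty$ otherwise. Any other node $z$ pays $c_z$, with *off* read as *cut*. It also pays $\operatorname{opt}(y)$ for every neighbour $y\in H_u$ across an off edge. Such an edge is not on the path from $u$ to $w$. The branch beyond it is therefore the original subtree $H_y$, and $\operatorname{opt}(y)$ is already available.

The minimum of these costs is the optimum of $H_u$ with sink $w$. By (F), the excess of every node other than $w$ is nonnegative when its cost is finite. We enumerate the labels of the at most three edges at $w$ and solve each branch by Proposition 4.1. The enumeration of $u$, $w$ and these labels multiplies the length by $O(\nu^2B^3)$. $\square$

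**Theorem 4.3.** *For all integers $m\ge2$ and $\nu\ge1$, every network has a pure program for general costs with $O(\nu+\beta\log(nm))$ registers and length*

$$(nB)^{O(1)}\,m^{O(\log m+\log(2+n/\nu))}.$$

**Proof.** Apply standard splits to the flow problem of Section 4.1 until a piece has at most $\nu$ nodes. This takes $O(\log(2+n/\nu))$ levels, each with branching $m^{O(1)}$ and $O(\beta)$ registers.

To answer a call on such a piece, enumerate the at most $\beta^3$ labellings of its boundary edges. For each of them, substitute the labels into the costs of the adjacent nodes and delete the boundary edges. This preserves (F), so Proposition 4.2 applies. Add the selected entries of the lower vectors to the result, and update the output entry of the top label. $\square$

## 5. The time–storage trade-off

Let $T(n,B,S)$ be the least $T$ such that every network with at most $n$ edges and capacity $B$ has a pure program with $S$ registers and at most $T$ steps.

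**Theorem 5.1.** *For every fixed $\kappa\ge1$ there is a constant $C$ such that, for all sufficiently large $n$, all $1\le B\le n^\kappa$ and all $S\ge C\log n$,*

$$\log T(n,B,S)=\Theta\Big(\log n+\log\big(2+\tfrac{B\log n}{S}\big)\cdot\log\big(2+\tfrac{n+B}{S}\big)\Big).$$

*This holds both for general costs and for fixed charges. The implied constants depend only on $\kappa$.*

**Proof.** Write

$$a=\log\big(2+\tfrac{B\log n}S\big),\qquad b=\log\big(2+\tfrac{n+B}S\big),\qquad\rho=\log\big(2+\tfrac BS\big).$$

Then $\rho\le\min(a,b)$ and $a\le\rho+\log\log n$. Hence

$$a^2=O(\rho^2+\log n)=O(ab+\log n). \tag{4}$$

*Upper bound.* Apply Theorem 4.3 with $\nu=\lceil S/C\rceil\ge\log n$ and $m=2+\lceil B\log n/\nu\rceil$. Then $\beta=O(\nu/\log n)$ and $\log(nm)=O(\log n)$. The program uses $O(\nu)$ registers, which is at most $S$ if $C$ is large enough. The logarithm of its length is $O(\log n+a^2+ab)$, and (4) gives the claim.

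*Lower bound.* If all demands equal $B$, the optimum is $\sum_vF_v$ and all these charges must be read. So $T\ge n/2$. It therefore suffices to prove that $ab=O(\log T+\log n)$.

We first show that

$$\rho^2=O(\log T+\log n). \tag{5}$$

This is trivial if $B/S$ is below a constant depending on $\kappa$. Otherwise put $d=\lceil\kappa\rceil$, and take the largest $k$ for which $N=16^kd$ satisfies $(2N^2)^d\le\sqrt{B/S}$. Then $k=\Omega(\rho)$. The network of Proposition 3.5 has at most $B^{1/d}\le n$ edges, and Theorem 3.7 gives $32BT^3\ge(B/S)^{k/2}$. This proves (5).

Suppose that $n/B\le\max(128,B/S)$. Then $b=O(\rho)$, so $ab=O(a^2)$, and (4) and (5) give the claim.

Suppose next that $B<5$. Then $a=O(1)$ and $b=O(\log n)$, and there is nothing to prove.

In the remaining case put $k=\lfloor\frac16\log(n/(2B))\rfloor$. We have $1\le k\le\log n\le S$. Since $n/S\le(n/B)^2$, we also have $b=O(k)$. Theorem 3.4 yields

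$$ka\le k\log\Big(2+\frac{kB}{15S}\Big)+k\log\frac{15\log n}{k}\le\log T+2k+O(\log n).$$

Thus $ab=O(\log T+\log n)$. $\square$

**Corollary 5.2.** *Let $B=\lfloor n^\gamma\rfloor$ for a fixed $\gamma>0$, and let $S=S(n)$.*

*(i) If $\gamma<1$, then $T(n,B,S)$ is polynomially bounded if and only if $S=\Omega(B\log n)$.*

*(ii) If $\gamma\ge1$, then $T(n,B,S)$ is polynomially bounded if and only if $S\ge B/2^{O(\sqrt{\log n})}$.*

**Proof.** Since $T$ is nonincreasing in $S$, we may assume that $S\ge C\log n$. The length is then polynomial exactly when $ab=O(\log n)$.

In case (i), $b=\Theta(\log n)$ whenever $S\le B\log n$, so the condition is $a=O(1)$. In case (ii), $b=\Theta(\rho)$, so by (4) the condition is $\rho^2=O(\log n)$. $\square$

Table 1 lists some values given by Theorem 5.1.

**Table 1.** Optimal worst-case length of a pure program for $B=\lfloor n^\gamma\rfloor$

| Registers $S$ | $0<\gamma<1$ | $\gamma\ge1$ |
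|---|---|---|
| $\Theta(B\log n)$ | polynomial | polynomial |
| $\Theta(B)$ | $n^{\Theta(\log\log n)}$ | polynomial |
| $B/2^{\sqrt{\log n}}$ | $n^{\Theta(\sqrt{\log n})}$ | polynomial |
| $B^\delta$, for fixed $0<\delta<1$ | $n^{\Theta(\log n)}$ | $n^{\Theta(\log n)}$ |

## 6. Concluding remarks

For polynomially bounded capacities, we have determined how the length of an exact pure program for LATNEP depends on its storage, up to a constant factor in the exponent. When $B=n^\gamma$ with $0<\gamma<1$, the table computation with $O(nB^2)$ steps, ordered as in Section 4.1, already has optimal storage up to a constant factor among all pure programs of polynomial length. When $B\ge n$, its storage can be reduced by more than any power of $\log n$ while the length stays polynomial.

The hard networks use no existing cable capacity. The lower bounds therefore also apply to the design problem discussed in [12], whether a pure program traverses the tree from left to right or from the bottom up.

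Two questions remain open. Our algorithm has a large polynomial overhead, and we do not know the least storage that is compatible with $O(nB^2)$ steps when $B\ge n$. The lower bounds also rely on exact optimality, and we do not know whether $\Omega(B\log n)$ registers are still needed by polynomial pure programs that approximate the optimum within a fixed factor.

## References

[1] E. Allender, S. Chen, T. Lou, P.A. Papakonstantinou, B. Tang, Width-parametrized SAT: time–space tradeoffs, Theory of Computing 10 (2014).

[2] J. Alman, V. Vassilevska Williams, Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs, arXiv:2610.06783, 2026.

[3] V. Arvind, P.S. Joglekar, S. Srinivasan, On lower bounds for constant width arithmetic circuits, arXiv:0907.3780, 2009.

[4] B. Aspvall, A. Proskurowski, J.A. Telle, Memory requirements for table computations in partial k-tree algorithms, Algorithmica 27 (2000).

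[5] A. Balakrishnan, T.L. Magnanti, R.T. Wong, A decomposition algorithm for local access telecommunications network expansion planning, Operations Research 43 (1995).

[6] G. Barnes, J.F. Buss, W.L. Ruzzo, B. Schieber, A sublinear space, polynomial time algorithm for directed s–t connectivity, SIAM Journal on Computing 27 (1998).

[7] P. Beame, C. Beck, R. Impagliazzo, Time-space trade-offs in resolution: superpolynomial lower bounds for superlinear space, SIAM Journal on Computing 45 (2016) 1612–1645.

[8] L.-H. Chen, F. Reidl, P. Rossmanith, F. Sánchez Villaamil, Width, depth and space, arXiv:1607.00945, 2016.

[9] S. Cook, P. McKenzie, D. Wehr, M. Braverman, R. Santhanam, Pebbles and branching programs for tree evaluation, ACM Transactions on Computation Theory 3 (2012).

[10] J. Dörfler, A. Rogovskyy, A width hierarchy of monotone algebraic branching programs, arXiv:2611.06608, 2026.

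[11] J. Edmonds, C.K. Poon, D. Achlioptas, Tight lower bounds for st-connectivity on the NNJAG model, SIAM Journal on Computing 28 (1999).

[12] O.E. Flippo, A.W.J. Kolen, A.M.C.A. Koster, R.L.M.J. van de Leensel, A dynamic programming algorithm for the local access telecommunication network expansion problem, European Journal of Operational Research 127 (2000) 189–202.

[13] P. Hrubeš, A. Yehudayoff, On isoperimetric profiles and computational complexity, Proceedings of ICALP, 2016.

[14] M. Jerrum, M. Snir, Some exact complexity results for straight-line computations over semirings, Journal of the ACM 29 (1982) 874–897.

[15] S. Jukna, Lower bounds for tropical circuits and dynamic programs, arXiv:1406.3065, 2014.

[16] K. Kluk, J. Nederlof, Lower bounds on pure dynamic programming for connectivity problems on graphs of bounded path-width, arXiv:2512.23121, 2025.

[17] B. Komarath, A. Pandey, C.S. Rahul, Graph homomorphism polynomials: algorithms and complexity, arXiv:2011.04778, 2020.

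[18] D. Lokshtanov, J. Nederlof, Saving space by algebraization, Proceedings of STOC, 2010.

[19] R. Sethi, J.D. Ullman, The generation of optimal code for arithmetic expressions, Journal of the ACM 17 (1970).
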